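\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\pin}{\pi^{\mathrm{in}}}
\newcommand{\pout}{\pi^{\mathrm{out}}}

\begin{document}

\begin{center}
{\bf\LARGE Adversarial Risk via a Single Exchange}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Pydi and Jog proved that the game between a binary classifier and an $\infty$-Wasserstein adversary has a value, computed this value through a generalized Strassen's theorem, and showed that a pure Nash equilibrium exists in $\real^d$. We derive all three results from one short argument. It consists of a single exchange of mass in a maximum matching between the two classes. No duality or separation theorem, discretization, or Choquet capacity is used. The argument produces optimal strategies for both players, for all priors, in every Polish space with the midpoint property.
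\end{abstract}

\section{Introduction}

Small perturbations of the input can make an accurate classifier fail \cite{Sze14}. \emph{Adversarial risk} is the probability of error when an adversary may move each data point by a distance of at most $\epsilon$. Its minimum over all classifiers limits what any defense can achieve. For two equally likely classes, this minimum is determined by an optimal transport cost between the classes \cite{BCM19,PJ20}.

The main result of Pydi and Jog \cite[Sections 6 and 7]{PJ22} describes the optimal adversarial risk for arbitrary priors. It has three parts: a Strassen's theorem for measures of unequal mass, the resulting formula for the optimal risk, and a minimax theorem, which in $\real^d$ comes with a pure Nash equilibrium. The original proof and the later ones \cite{FNW23a,FNW23b,GJK23a,GJK23b} start from a duality theorem and then work to adapt it to decision regions and closed balls.

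In this paper, we construct the optimal strategies directly. The adversary pairs up as much mass from the two classes as it can, and sends each pair to a common point. The algorithm gives up on a portion of the data and protects the rest. The whole difficulty is to show that it need not give up more mass than the adversary can pair. We contribute the following.
\begin{itemize}
\item \textbf{A direct proof of matching duality:} We resolve this difficulty with one exchange of mass, which reduces it to the case where nothing can be paired. The deepest tools are the theorems of Prokhorov and Radon--Nikodym. The duality itself is known, and our contribution is its proof. See Section~\ref{sec:match}.
\item \textbf{Generalized Strassen's theorem:} We read off this theorem, including the existence of an optimal coupling, without assuming its classical version. See Section~\ref{sec:strassen}.
\item \textbf{Minimax theorems and Nash equilibria:} One chain of inequalities gives the risk formula and the three minimax theorems of \cite{PJ22}. Outside $\real^d$, it also gives two things that \cite{PJ22} does not: an optimal decision region, and worst-case distributions for unequal priors. See Section~\ref{sec:minimax}, where we also show that the risk formula is false if the midpoint hypothesis is simply omitted.
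\end{itemize}

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:defs} defines the game and reviews earlier proofs. Section~\ref{sec:disc} has closing comments. We use three lemmas, each of which is proved in full in the appendix.

\paragraph{Notation:} The space $(\cX,d)$ is complete and separable, $B_r(x)$ is a closed ball, and $\cX^2$ carries the maximum metric. We write $\cB(\cX)$, $\cM(\cX)$ and $\cP(\cX)$ for the Borel sets, the finite Borel measures and the Borel probability measures. The total mass of $\mu$ is $|\mu|$, and $\mu\preceq\nu$ means that $\nu-\mu$ is nonnegative. The marginals of $\pi\in\cM(\cX^2)$ are $\pi_1$ and $\pi_2$. If $A$ is not Borel, $\mu(A)$ denotes its outer measure. This agrees with the completed measures of \cite{PJ22} wherever those are defined.

\section{Preliminaries}\label{sec:prelim}

\subsection{Metric Space Topology}\label{sec:topology}

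For $A\subseteq\cX$ and $\epsilon\ge0$, let $A^{\oplus\epsilon}=\bigcup_{a\in A}B_\epsilon(a)$ and $A^\epsilon=\{x:d(x,A)\le\epsilon\}$. If $K$ is compact, then $K^{\oplus\epsilon}$ equals the closed set $K^\epsilon$. Hence $U^{\oplus\epsilon}$ is Borel whenever $U$ is $\sigma$-compact. Recall that every $\mu\in\cM(\cX)$ vanishes outside its support and is inner regular: the measure of a Borel set is the supremum of the measures of its compact subsets.

The pairs of points that an adversary can confuse form the set
\[
E_\epsilon=\{(x,y)\in\cX^2: B_\epsilon(x)\cap B_\epsilon(y)\ne\varnothing\}.
\]
The space has the \emph{midpoint property} if all $x,y$ admit a $z$ with $d(x,z)=d(z,y)=d(x,y)/2$. In that case $E_\epsilon=\{d\le2\epsilon\}$, which is closed. The set $E_\epsilon$ is also closed if closed balls are compact.

We will need a universally measurable map $m:E_\epsilon\to\cX$ with
\begin{equation}\label{eq:mid}
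m(x,y)\in B_\epsilon(x)\cap B_\epsilon(y).
\end{equation}
In a normed space, take $m(x,y)=(x+y)/2$. In general, use the Jankov--von Neumann theorem \cite[Proposition 7.49]{BS96}: a Borel subset of a product of two Polish spaces contains the graph of a universally measurable map defined on its first projection. We apply it to the closed set $\{((x,y),z):z\in B_\epsilon(x)\cap B_\epsilon(y)\}$, and use it nowhere else.

\subsection{Optimal Transport}

Let $\mu,\nu\in\cM(\cX)$ with $|\mu|\le|\nu|$. The set of \emph{couplings} is
$\Pi(\mu,\nu)=\{\gamma\in\cM(\cX^2):\gamma_1=\mu,\ \gamma_2\preceq\nu\}$.
The transport cost for $c_\epsilon=\mathbf{1}\{d>2\epsilon\}$ is
\[
\cT_{c_\epsilon}(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\gamma(\{d>2\epsilon\}).
\]
For probability measures, this cost is symmetric and is written $D_\epsilon(\mu,\nu)$. In particular, $D_0$ is the total variation distance $D_{TV}$. The distance $W_\infty(\mu,\nu)$ between probability measures is the infimum of all $\delta$ for which some coupling is concentrated on $\{d\le\delta\}$.

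\begin{definition}[Matchings and free pairs]
Let $E\subseteq\cX^2$ be closed, and let $\mu,\nu\in\cM(\cX)$ have arbitrary masses. An \emph{$E$-matching} of $(\mu,\nu)$ is a measure $\pi\in\cM(\cX^2)$ with $\pi(E^c)=0$, $\pi_1\preceq\mu$ and $\pi_2\preceq\nu$. It is \emph{maximum} if no $E$-matching has larger mass. A pair $(U,V)$ of Borel sets is \emph{$E$-free} if $(U\times V)\cap E=\varnothing$.
\end{definition}

If $(U,V)$ is $E$-free, then $U^c\times\cX$ and $\cX\times V^c$ cover $E$. So every $E$-matching satisfies
\begin{equation}\label{eq:weak}
|\pi|\le\mu(U^c)+\nu(V^c).
\end{equation}

\begin{lemma}\label{lem:compact}
Let $F_1\supseteq F_2\supseteq\cdots$ be closed subsets of $\cX^2$, and let $\pi^n$ be an $F_n$-matching of $(\mu,\nu)$. Then a subsequence converges weakly, and hence in total mass, to a $(\bigcap_nF_n)$-matching of $(\mu,\nu)$. In particular, a maximum $E$-matching exists for every closed $E$.
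\end{lemma}

This is a routine use of Prokhorov's theorem; see Appendix~\ref{app:prelim}.

\section{Adversarial Risk: Definitions and Related Work}\label{sec:defs}

\subsection{The Binary Classification Game}

Labels $0$ and $1$ have distributions $p_0,p_1\in\cP(\cX)$ and prior odds $T:1$, where $T>0$. The algorithm chooses the region $A\subseteq\cX$ on which it predicts $1$. Its adversarial risk is
\[
R_{\oplus\epsilon}(A)=\frac{Tp_0(A^{\oplus\epsilon})+p_1((A^c)^{\oplus\epsilon})}{T+1}.
\]
The adversary chooses a pair from $\Gamma_\epsilon=\{(p_0',p_1'):W_\infty(p_i,p_i')\le\epsilon\text{ for }i=0,1\}$ and receives
\[
r(A,p_0',p_1')=\frac{Tp_0'(A)+p_1'(A^c)}{T+1}.
\]
A \emph{pure Nash equilibrium} is a saddle point of $r$. We need only the easy inequality between the two quantities above, which is checked in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:easy}
For all $A\subseteq\cX$ and $(p_0',p_1')\in\Gamma_\epsilon$, we have $r(A,p_0',p_1')\le R_{\oplus\epsilon}(A)$.
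\end{lemma}

\subsection{Earlier Proofs}

Pydi and Jog \cite{PJ22} prove their Strassen's theorem on finite spaces by linear programming duality, and extend it by discretization. They connect it to adversarial risk through Kantorovich duality. Their equilibrium in $\real^d$ comes from a separate argument based on the capacities of Huber and Strassen \cite{HS73}. Frank and Niles-Weed \cite{FNW23a,FNW23b} obtain minimax theorems with Borel minimizers in $\real^d$, also for surrogate losses. Garc\'ia Trillos, Jacobs and Kim \cite{GJK23a,GJK23b} obtain saddle points for any number of classes when bounded sets are precompact. Optimal classifiers are also constructed in \cite{AFM21,BGM23}. Table~\ref{tab} compares the proofs of the minimax theorem.

\begin{table}[t]
\centering
\caption{Main ingredients in proofs of the minimax theorem. All of them also use weak compactness of measures.}\label{tab}
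\vspace{2mm}
\begin{tabular}{|l|p{4.7cm}|p{6.7cm}|}
\hline
Proof & Duality results assumed & Further steps\\ \hline\hline
\cite{PJ22} & Linear programming, Kantorovich, Huber--Strassen & Discretization; separate arguments for $\real^d$, equal priors and unequal priors\\ \hline
\cite{FNW23a,FNW23b} & Fenchel--Rockafellar & Convex relaxation; existence of relaxed minimizers; return to the original risk\\ \hline
\cite{GJK23a,GJK23b} & Multimarginal Kantorovich & Approximation of the cost; limit of soft classifiers; thresholding\\ \hline
This paper & None & One exchange; Borel--Cantelli\\ \hline
\end{tabular}
\end{table}

The statement that \eqref{eq:weak} is tight is K\H{o}nig's theorem for measures, and is due in various forms to Strassen \cite{Str65}, Kellerer \cite{Kel84}, and Haydon and Shulman \cite{HS96}. Quoting it would only move the difficulty elsewhere. One standard proof uses the Hahn--Banach theorem, represents the resulting functional by a measure, and rounds the dual functions to sets (see \cite{STT22} for a recent account in compact spaces). Another proves a finite matching theorem and then discretizes \cite[Section 11.6]{Dud02}. Both need a further argument to produce an optimal pair $(U,V)$. More recently, Lov\'asz \cite{Lov23} derived Strassen's theorem from a submodular intersection theorem, and Chan \cite{Cha26} developed augmentation on closed relations, using discretization and the finite max-flow min-cut theorem.

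Our argument borrows several ideas. The set of vertices missed by some maximum matching is the basis of the Dulmage--Mendelsohn decomposition of a finite bipartite graph \cite{DM58}. We realize its analogue by a countable mixture, in the manner of Halmos and Savage \cite{HS49}. Lemma~\ref{lem:null} below is a form of Arveson's null set theorem \cite{Arv74}, which we prove from the folklore fact that the endpoints of a maximal matching cover all edges. The relation $E_\epsilon$ appears in \cite{BCM19}, and the midpoint attack in \cite{Doh20,PJ22}. What we have not seen before is the reduction of the full duality to the null case by one exchange, and the resulting proof.

\section{Matching Duality via a Single Exchange}\label{sec:match}

Fix a closed set $E\subseteq\cX^2$. We start with the case in which nothing can be matched.

\begin{lemma}\label{lem:null}
Let $\alpha,\beta\in\cM(\cX)$. If the only $E$-matching of $(\alpha,\beta)$ is zero, then there is an $E$-free pair $(U,V)$ with $\alpha(U^c)=\beta(V^c)=0$.
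\end{lemma}

The proof, in Appendix~\ref{app:null}, takes the supports of the mass left over by a maximum matching on a slight expansion of $E$. We now reduce the general case to this one.

\begin{theorem}[K\H{o}nig's theorem for measures]\label{thm:konig}
For all $\mu,\nu\in\cM(\cX)$, there are a maximum $E$-matching $\pi$ and an $E$-free pair $(U,V)$ of $\sigma$-compact sets such that
\[
|\pi|=\mu(U^c)+\nu(V^c).
\]
\end{theorem}

\begin{proof}
\emph{Choice of the matching.} Call $\{d\pi_1/d\mu<1\}$ the \emph{slack set} of a matching $\pi$. A countable mixture of maximum matchings, with positive weights, is a maximum matching whose slack set is the union of theirs up to a $\mu$-null set. By mixing a maximizing sequence, we obtain a maximum matching $\pi$ whose slack set $S$ has the largest possible $\mu$-measure. Averaging $\pi$ with another maximum matching cannot increase this measure, so
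\begin{equation}\label{eq:sat}
\pi_1'(S^c)=\mu(S^c)\quad\text{for every maximum matching }\pi'.
\end{equation}
Let $\pin$ and $\pout$ be the restrictions of $\pi$ to $S\times\cX$ and $S^c\times\cX$, and put
\[
\alpha=\mu-\pi_1,\qquad \beta=\nu-\pin_2.
\]
Then $d\alpha/d\mu$ is positive exactly on $S$, and $\pout_2\preceq\beta$.

\emph{The exchange.} Let $\sigma$ be an $E$-matching of $(\alpha,\beta)$. We claim that $\sigma=0$. Write $\sigma_2=h\beta$ with $0\le h\le1$. We add $\sigma$ to $\pi$, and make room for it by removing the fraction $h$ of $\pout$:
\[
\pi'=\pi+\sigma-\tau,\qquad\text{where } d\tau(x,y)=h(y)\,d\pout(x,y).
\]
This is an $E$-matching of $(\mu,\nu)$, because $\tau\preceq\pi$, $\pi_1'\preceq\pi_1+\alpha=\mu$, and
\[
\pi_2'=\pin_2+h\beta+(1-h)\pout_2\preceq\pin_2+\beta=\nu.
\]
Also $|\tau|=\int h\,d\pout_2\le\int h\,d\beta=|\sigma|$. Since $\pi$ is maximum, it follows that $|\tau|=|\sigma|$ and that $\pi'$ is maximum too. But $\sigma_1$ is concentrated on $S$ and $\tau_1$ on $S^c$, so $\pi_1'(S^c)=\mu(S^c)-|\tau|$. Now \eqref{eq:sat} gives $|\tau|=0$, and the claim follows.

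\emph{The free pair.} By Lemma~\ref{lem:null}, there is an $E$-free pair $(U,V)$ with $\alpha(U^c)=\beta(V^c)=0$. These equalities say that $\mu(S\setminus U)=0$ and $\nu(V^c)=\pin_2(V^c)$. Hence
\[
\mu(U^c)+\nu(V^c)\le\mu(S^c)+|\pin|=|\pout|+|\pin|=|\pi|,
\]
and equality holds by \eqref{eq:weak}. Inner regularity lets us replace $U$ and $V$ by $\sigma$-compact subsets of the same $\mu$-measure and $\nu$-measure, respectively.
\end{proof}

\section{Generalized Strassen's Theorem via Matchings}\label{sec:strassen}

The next statement is the theorem of \cite[Section 6.1]{PJ22}, with $\epsilon=0$ also allowed. It holds in every Polish space.

\begin{theorem}[Generalized Strassen's theorem]\label{thm:strassen}
Let $\mu,\nu\in\cM(\cX)$ satisfy $0<M=|\mu|\le|\nu|$, and let $\epsilon\ge0$. Then
\[
\sup_{A\in\cB(\cX)}\big[\mu(A)-\nu(A^{2\epsilon})\big]
=\cT_{c_\epsilon}(\mu,\nu)
=M\min_{\nu'\in\cP(\cX):\,\nu'\preceq\nu/M}D_\epsilon(\mu/M,\nu'),
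\]
and an optimal coupling exists. The common value is $M-|\pi|$, where $\pi$ is a maximum $\{d\le2\epsilon\}$-matching of $(\mu,\nu)$.
\end{theorem}

\begin{proof}
Take $\pi,U,V$ from Theorem~\ref{thm:konig} with $E=\{d\le2\epsilon\}$, and call the supremum $\Phi$. If $K\subseteq U$ is compact, then $K^{2\epsilon}\subseteq V^c$. Hence $\Phi\ge\mu(U)-\nu(V^c)=M-|\pi|$.

Every $\gamma\in\Pi(\mu,\nu)$ satisfies $\mu(A)=\gamma(A\times\cX)\le\nu(A^{2\epsilon})+\gamma(E^c)$. Hence $\Phi\le\cT_{c_\epsilon}(\mu,\nu)$.

Now complete $\pi$ in the usual way, setting
\[
\gamma=\pi+\frac{(\mu-\pi_1)\otimes(\nu-\pi_2)}{|\nu|-|\pi|},
\]
or $\gamma=\pi$ if $|\pi|=M$. Since $M\le|\nu|$, this is a coupling, and $\gamma(E^c)\le M-|\pi|$. Thus $\Phi=\cT_{c_\epsilon}(\mu,\nu)=M-|\pi|$, and $\gamma$ is optimal. Finally, $\Pi(\mu,\nu)$ is the union of the sets $M\,\Pi(\mu/M,\nu')$ over probability measures $\nu'\preceq\nu/M$. This gives the second equality, with the minimum attained at $\nu'=\gamma_2/M$.
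\end{proof}

\section{Minimax Theorems and Nash Equilibria}\label{sec:minimax}

We now turn the matching into an attack and the free pair into a classifier.

\begin{theorem}[Minimax theorem]\label{thm:main}
Let $p_0,p_1\in\cP(\cX)$, $T>0$ and $\epsilon\ge0$. Suppose that $\cX$ has the midpoint property or, more generally, that $E_\epsilon$ is closed. Then there are $A^*\in\cB(\cX)$, $(p_0^*,p_1^*)\in\Gamma_\epsilon$ and a number $v$ such that
\begin{equation}\label{eq:chain}
r(A^*,p_0',p_1')\le R_{\oplus\epsilon}(A^*)\le v\le r(A,p_0^*,p_1^*)\le R_{\oplus\epsilon}(A)
\end{equation}
for all $A\subseteq\cX$ and $(p_0',p_1')\in\Gamma_\epsilon$. Thus $((p_0^*,p_1^*),A^*)$ is a pure Nash equilibrium, and for every class $\cA\supseteq\cB(\cX)$ of decision regions,
\begin{equation}\label{eq:minimax}
\max_{(p_0',p_1')\in\Gamma_\epsilon}\ \inf_{A\in\cA}r(A,p_0',p_1')
=\min_{A\in\cA}\ \sup_{(p_0',p_1')\in\Gamma_\epsilon}r(A,p_0',p_1')
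=\min_{A\in\cA}R_{\oplus\epsilon}(A)=v.
\end{equation}
The infimum of $R_{\oplus\epsilon}$ over closed sets is also $v$. If $\cX$ has the midpoint property and $T\ge1$, then
\begin{equation}\label{eq:value}
v=\frac1{T+1}\Big[1-\min_{q\in\cP(\cX):\,q\preceq Tp_0}D_\epsilon(q,p_1)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Take $\pi,U,V$ from Theorem~\ref{thm:konig} with $\mu=p_1$, $\nu=Tp_0$ and $E=E_\epsilon$. Put $v=|\pi|/(T+1)$. The first and last inequalities in \eqref{eq:chain} are Lemma~\ref{lem:easy}.

\emph{The classifier.} Let $A^*=U^{\oplus\epsilon}$, which is Borel. An $\epsilon$-ball centered in $U$ lies inside $A^*$. An $\epsilon$-ball centered in $V$ misses $A^*$, because $(U,V)$ is $E_\epsilon$-free. Therefore
\[
(T+1)R_{\oplus\epsilon}(A^*)\le Tp_0(V^c)+p_1(U^c)=|\pi|.
\]

\emph{The attack.} Let $\kappa$ be the image of $\pi$ under the map $m$ of \eqref{eq:mid}. Define probability measures by
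\[
p_1^*=(p_1-\pi_1)+\kappa,\qquad Tp_0^*=(Tp_0-\pi_2)+\kappa.
\]
To couple $p_1$ with $p_1^*$, place $p_1-\pi_1$ on the diagonal and add the image of $\pi$ under $(x,y)\mapsto(x,m(x,y))$. This coupling is concentrated on $\{d\le\epsilon\}$. The same construction with $y$ in place of $x$ couples $Tp_0$ with $Tp_0^*$, so $(p_0^*,p_1^*)\in\Gamma_\epsilon$. Both $p_1^*$ and $Tp_0^*$ dominate $\kappa$. Hence, for every $A\subseteq\cX$,
\[
(T+1)\,r(A,p_0^*,p_1^*)\ge\kappa(A)+\kappa(A^c)\ge|\pi|.
\]
This proves \eqref{eq:chain}, and with it \eqref{eq:minimax}.

For compact $K\subseteq U$, the argument used for $A^*$ shows that the closed set $K^{\oplus\epsilon}$ has risk at most $[Tp_0(V^c)+p_1(K^c)]/(T+1)$. These bounds have infimum $v$. Lastly, under the midpoint property $E_\epsilon=\{d\le2\epsilon\}$. For $T\ge1$, Theorem~\ref{thm:strassen} then shows that the minimum in \eqref{eq:value} is $1-|\pi|$.
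\end{proof}

Taking $\cA=\cB(\cX)$ gives the minimax theorems for equal and unequal priors in \cite[Section 7.2]{PJ22}. Taking $\cX=\real^d$ with any norm, and the Lebesgue sets for $\cA$, gives the theorem of \cite[Section 7.1]{PJ22}. Equation~\eqref{eq:value} is the risk formula of \cite[Section 6.2]{PJ22}. The descriptions of the optimal risk by total variation follow as well.

\begin{corollary}
If $\cX$ has the midpoint property and $T\ge1$, then, with $q$ and $q'$ ranging over $\cP(\cX)$,
\[
\min_{q\preceq Tp_0}D_\epsilon(q,p_1)=\min_{(p_0',p_1')\in\Gamma_\epsilon}\ \min_{q'\preceq Tp_0'}D_{TV}(q',p_1').
\]
For $T=1$, this reads $D_\epsilon(p_0,p_1)=\min_{(p_0',p_1')\in\Gamma_\epsilon}D_{TV}(p_0',p_1')$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, applied to $(p_0',p_1')$ with budget $0$, gives
\[
(T+1)\inf_{A\in\cB(\cX)}r(A,p_0',p_1')=1-\min_{q'\preceq Tp_0'}D_{TV}(q',p_1').
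\]
Maximize over $\Gamma_\epsilon$, and use \eqref{eq:minimax} and \eqref{eq:value}.
\end{proof}

\begin{remark*}
In \cite[Section 6.2]{PJ22}, the formula \eqref{eq:value} is stated without the midpoint property. It is false in that generality. Let $\cX=\{a,b\}$ with $d(a,b)=2$, and take $\epsilon=T=1$, $p_0=\delta_a$ and $p_1=\delta_b$. No point can be moved, so the region $\{b\}$ has risk $0$. However, $D_\epsilon(p_0,p_1)=0$, so the formula gives $1/2$. The derivation in \cite{PJ22} uses the identity $A^{\oplus2\epsilon}=(A^{\oplus\epsilon})^{\oplus\epsilon}$, which holds under the midpoint property and fails here. The minimax theorems of \cite{PJ22} are stated for spaces with midpoints and are not affected.
\end{remark*}

\section{Discussion}\label{sec:disc}

A maximum matching with the largest slack set leads to both sides of the equilibrium. Matchings do not require equal masses, so unequal priors need no separate treatment. The proof works with sets throughout, so there is no soft classifier to round. Compactness is applied only to measures whose marginals are dominated by the data, so infinite-dimensional spaces are handled in the same way as $\real^d$.

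The exchange relies on there being exactly two classes. With three or more, hard and soft classifiers can have different optimal risks \cite{GJK23a}, and our argument does not replace the multimarginal theory. It would be interesting to know whether a similar exchange simplifies the results on surrogate losses in \cite{FNW23a}.

\appendix

\section{Preliminary Lemmas}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Prokhorov's theorem \cite[Theorem 8.6.2]{Bog07} states that a uniformly tight sequence of measures of bounded mass on a Polish space has a weakly convergent subsequence. It applies because $|\pi^n|\le|\mu|$ and $\pi^n((K\times K)^c)\le\mu(K^c)+\nu(K^c)$ for every compact $K$. Let $\pi$ be the limit. The inequality $\int f\,d\pi^n_1\le\int f\,d\mu$ passes to the limit for all bounded continuous $f\ge0$. So $\pi_1\preceq\mu$, and likewise $\pi_2\preceq\nu$. The open set $F_k^c$ is $\pi^n$-null for $n\ge k$, and hence $\pi$-null by the portmanteau theorem. For the last assertion, take $F_n=E$ and let $|\pi^n|$ tend to the supremum of the masses of $E$-matchings.
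\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
Suppose $W_\infty(p,p')\le\epsilon$, and let $K$ be a compact set disjoint from $A^{\oplus\epsilon}$. For each $\delta>\epsilon$, a coupling concentrated on $\{d\le\delta\}$ shows that $p(K)\le p'(K^\delta)$. Letting $\delta\downarrow\epsilon$ gives $p(K)\le p'(K^\epsilon)$. The closed set $K^\epsilon=K^{\oplus\epsilon}$ misses $A$, so $p'(A)\le p(K^c)$. By inner regularity, the infimum of $p(K^c)$ over such $K$ is $p(A^{\oplus\epsilon})$. Apply this to $(p_0,p_0',A)$ and to $(p_1,p_1',A^c)$.
\end{proof}

\section{Proofs from Section~\ref{sec:match}}\label{app:null}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
The closed expansions $E^{1/n}\subseteq\cX^2$ decrease to $E$. Let $\pi^n$ be a maximum $E^{1/n}$-matching of $(\alpha,\beta)$, and let $U_n$ and $V_n$ be the supports of the leftover measures $\alpha-\pi^n_1$ and $\beta-\pi^n_2$. Then $\alpha(U_n^c)\le|\pi^n|$ and $\beta(V_n^c)\le|\pi^n|$.

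The pair $(U_n,V_n)$ is $E$-free. Indeed, suppose $(x,y)\in E\cap(U_n\times V_n)$. The leftover measures then have nonzero restrictions $a$ and $b$ to $B_{1/n}(x)$ and $B_{1/n}(y)$, respectively. So $\pi^n+(a\otimes b)/(|a|+|b|)$ is an $E^{1/n}$-matching of larger mass, a contradiction.

By Lemma~\ref{lem:compact} and the hypothesis, $|\pi^n|\to0$ along a subsequence. Thin it so that these masses are summable, and put $U=\liminf U_n$ and $V=\liminf V_n$ along it. The Borel--Cantelli lemma gives $\alpha(U^c)=\beta(V^c)=0$. Every point of $U\times V$ lies in some $U_n\times V_n$, so $(U,V)$ is $E$-free.
\end{proof}

\end{document}
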